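# Breakdown point and maximum bias of the iterated adaptive mean shift estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong, Bondell and Wu (2018) detect outliers in linear regression by penalizing mean shift parameters, with weights computed from the residuals of a robust initial fit. This paper asks what happens when the output becomes the new initial fit and the procedure is repeated with fixed tuning. The iteration descends an unbounded loss whose global minimizer is broken by one outlier. Nevertheless, for designs in general position, the entire sequence of iterates keeps the finite sample breakdown point of a least trimmed squares start. The same holds for the EM algorithm for Student $t$ regression with fixed scale. We then study the maximum bias under a continuous random design with a fixed number $p\ge2$ of predictors, no intercept, no variable selection, and a penalty level $\mu$ too large to flag good points. With a fraction $\varepsilon$ of outliers, the bias grows at the exact geometric rate $1/(1-\varepsilon)$ during the first $o(n)$ steps, and eventually becomes exponentially large in $n$. For $p=2$, the critical number of outliers under full iteration is $(n/\mu)^{1/2}$ up to a logarithmic factor, whereas one step tolerates $o(n/\mu)$.

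*Key words and phrases:* Adaptive penalty, Breakdown point, Iterative reweighting, Leverage points, Maximum bias, Student $t$ regression

## 1 Introduction

Many robust regression methods refine a crude but resistant initial fit. In the mean shift model $y_i=x_i^T\beta+\gamma_i+\epsilon_i$, an outlier is an observation with $\gamma_i\ne0$, and the refinement can be made by penalizing $\gamma$ (She and Owen, 2011). Kong et al. (2018) divided the L1 penalty on each $\gamma_i$ by the absolute residual of the initial fit, and showed that this convex program inherits the breakdown point of that fit. Its output is therefore itself a valid initial fit. In this article, we ask whether the step can safely be repeated indefinitely.

Applying their result $k$ times gives a bound that diverges with $k$. For bounded losses, descent from a robust start controls all iterates at once (Yohai, 1987). Here the underlying loss grows logarithmically. Losses of this kind can give high breakdown when the design is uncontaminated (Mizera and Müller, 1999), or when residuals are weighted according to leverage (He et al., 2000). Without such protection, one leverage point breaks the global minimizer, and unbounded losses are regarded as unsuitable (see Lopuhaä, 2022, Section 6). Guarantees for reweighting algorithms, such as those of Needell (2009) and Mukhoty et al. (2019), assume a well-behaved design. Rousseeuw and Croux (1994) studied how bias depends on the number of steps for M-estimators of location and scale.

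Our answer has two parts. First, the iteration never breaks down unless its start does. No residual can grow by more than a factor depending only on $n$ and $p$, apart from residuals that begin below a fixed threshold. As far as we know, this is the first high breakdown guarantee under arbitrary leverage points for full iteration on an unbounded loss without leverage weights.

Second, this guarantee hides a large loss of robustness. Under the conditions of Section 3.2, we find the sharp growth of the maximum bias with the number of steps. A fixed fraction of outliers moves the one-step estimator by $O(\mu^{1/2})$, but can move the fully iterated one exponentially far.

Section 2 defines the iteration and Section 3 states the main results. Section 4 extends the breakdown result to variable selection in any dimension and to two other algorithms. All proofs are in the supplementary material at the end.

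## 2 Methodology

Let $r_i(\beta)=y_i-x_i^T\beta$ with $x_i\in\mathbb R^p$. Starting from $\beta^{(0)}$, let $(\beta^{(t+1)},\gamma^{(t+1)})$ be any minimizer of

$$
\|y-X\beta-\gamma\|_2^2+\lambda\sum_{j=1}^p|\beta_j|+\mu\sum_{i=1}^n\frac{|\gamma_i|}{|r_i(\beta^{(t)})|},\tag{2.1}
$$

where a zero denominator forces $\gamma_i=0$. The estimator of Kong et al. (2018) is $\beta^{(1)}$. We take $\lambda=0$ until Section 4, and write $c=(\mu/2)^{1/2}$.

### 2.1 One step

Denote one step by $\beta\to\beta^+$, with residuals $r_i$ and $r_i^+$. Minimizing over $\gamma_i$ leaves a Huber loss $H_i$, with $H_i'(s)=2\operatorname{sign}(s)\min(|s|,c^2/|r_i|)$. Hence $\beta^+$ is a minimizer if and only if

$$
\sum_{i=1}^n\psi_ix_i=0,\qquad \psi_i=\frac{r_i^+}{\max(1,|r_ir_i^+|/c^2)}.\tag{2.2}
$$

We often use that $\psi_ir_i^+\ge0$ and $|\psi_ir_i|\le c^2$. In particular,

$$
\sum_{i=1}^n\psi_ir_i^+=\sum_{i=1}^n\psi_ir_i\le nc^2.\tag{2.3}
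$$

### 2.2 The underlying loss

Define $\rho(s)=s^2$ for $|s|\le c$, and $\rho(s)=c^2\{1+\log(s^2/c^2)\}$ otherwise. Comparing derivatives shows that $H_i-\rho$ is minimized at $r_i$. By convexity of $H_i$, the point $\beta_s=\beta+s(\beta^+-\beta)$ satisfies

$$
\rho(r_i(\beta_s))-\rho(r_i)\le2s\,\psi_i(r_i^+-r_i),\qquad0\le s\le1.\tag{2.4}
$$

Thus $F=\sum_i\rho(r_i(\cdot))$ stays at most $F(\beta)$ along the whole segment from $\beta$ to $\beta^+$. This is the usual majorization view of reweighted L1 penalties (Zou and Li, 2008).

The global minimizer of $F$ has breakdown point $1/n$. Indeed, for any unit vector $e$ and any $R$, the outlier $(Ke,KR)$ forces $e^T\beta\to R$ as $K\to\infty$.

## 3 Theoretical results

### 3.1 High breakdown point

The first result needs no assumption on the data, and allows an intercept.

**Theorem 1** *For every data set, every starting value, and all $i$ and $t$,*

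$$
\max\{c,|r_i(\beta^{(t)})|\}\le n^{n^p}\max\{c,|r_i(\beta^{(0)})|\}.
$$

Let $Z=(X,y)$, and let $\widetilde Z_m$ range over the samples obtained by replacing $m$ observations. We say that $X$ is in general position if any $p$ of its rows are linearly independent.

**Corollary 1** *Suppose $X$ is in general position and $m\le n-p$. If $\sup_{\widetilde Z_m}\|\beta^{(0)}\|_2<\infty$, then $\sup_{\widetilde Z_m}\sup_t\|\beta^{(t)}\|_2<\infty$.*

**Remark:** With a least trimmed squares (LTS) start (Rousseeuw, 1984), every stopping rule and every limit point has at least the breakdown point of LTS. It is classical that weighted least squares fits are bounded uniformly in the weights (Stewart, 1989), but that bound depends on the outliers. The factor in Theorem 1 does not.

### 3.2 Maximum bias after $k$ steps

Let $p$ be fixed, with no intercept, and let $m\ge2$, $k$ and $\mu$ depend on $n$. The sample consists of a set $G$ of $g=n-m$ good points and $m$ arbitrary outliers, which may depend on the good points. We use the following conditions.

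**(A)** The good points are independent and identically distributed with $y_i=x_i^T\beta_0+\epsilon_i$. We have $E\|x_i\|_2^2<\infty$ and $pr(x_i^Te=0)=0$ for all $e\ne0$. The error is independent of $x_i$, with a continuous distribution, mean zero and finite variance.

**(B)** $\max_{i\in G}(\epsilon_i^2+\|x_i\|_2^2)=o_P(\mu)$.

**(C)** $\beta^{(0)}$ is the LTS estimator on the full sample, minimizing the sum of the $h$ smallest squared residuals, where $h\le n-m$ and $\liminf(h-m)/n>0$.

Condition (B) ensures that no good point is flagged near the true fit, which is the source of full efficiency. For normal data it means $\mu/\log n\to\infty$. Condition (C) keeps the initial fit bounded.

Let $\hat\beta_G$ be the least squares fit to the good points, and let $\|v\|_G^2=n^{-1}\sum_{i\in G}(x_i^Tv)^2$. Define

$$
B_k=\sup\|\beta^{(k)}-\hat\beta_G\|_G,\qquad B_\infty=\sup\,\liminf_{t\to\infty}\|\beta^{(t)}-\hat\beta_G\|_G,
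$$

with suprema over the outliers and over all choices of minimizers. The conditions imply $B_0=O_P(1)$.

**Theorem 2** *Under conditions (A)–(C), let $p\ge2$, $k\to\infty$ and $k/m\to0$.*

*(a) If $km/n\to0$, then*

$$
\{1-o_P(1)\}\frac{\mu km}{n}\le B_k^2\le\{1+o_P(1)\}\Big(B_0^2+\frac{\mu km}{n}\Big).
$$

*(b) If $m/n\to\varepsilon>0$, then $(B_k/\mu^{1/2})^{1/k}\to1/(1-\varepsilon)$ in probability.*

The same $m$ outliers can therefore do their full damage again at every step. The proofs of the upper bounds also apply to $k=1$. They give $B_1=O_P(\mu^{1/2})$ in general, and $B_1\le B_0+o_P(1)$ when $m=o(n/\mu)$.

### 3.3 Maximum bias under full iteration

**Theorem 3** *Under conditions (A)–(C), the following hold with probability tending to 1, for positive constants $c_p$ and $C_p$ depending only on $p$.*

*(a) If $\mu m^p\log m=O(n)$, then*

$$
\sup_kB_k^2\le B_0^2+C_p\frac{\mu m^p\log m}{n}.
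$$

*(b) If $p\ge2$ and $m\ge C_p$, then*

$$
B_\infty^2\ge c_p\,\mu\{\exp(c_pm^2/n)-1\}.
$$

For $p=2$, iteration adds a vanishing amount to the initial bias if $\mu m^2\log m=o(n)$. The bias diverges if $m\to\infty$ and $\mu m^2/n\to\infty$. For $p\ge3$ our bounds do not match: the critical number lies between $(n/\mu)^{1/p}$ and $(n/\mu)^{1/2}$, up to logarithms.

Part (b) also shows that the factor in Theorem 1 must be at least exponential in $n$ when $p\ge2$. The outliers used are carefully placed and have very high leverage, so this is a worst-case statement.

**Remark:** The weight in (2.1) is a borderline choice. Suppose the threshold $c^2/|r_i|$ is replaced by $c^{1+\nu}/|r_i|^\nu$. If $\nu<1$, the outlier $(Ke,K^{1+a})$ with $a>0$ and $\nu(1+a)<1$ breaks the first step, since its term $\psi_ix_i$ diverges at bounded fits. If $\nu>1$, the corresponding loss is bounded by $c^2(\nu+1)/(\nu-1)$. By descent, the loss on the good points then never rises by more than $m$ times this amount. A user who wishes to iterate is thus protected by taking $\nu>1$.

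## 4 Extension to the high dimensional case and other algorithms

With variable selection, breakdown is inherited without any condition on the design, including when $p>n$.

**Theorem 4** *If $\lambda>0$ in (2.1), then for every data set, every starting value and every $t$,*

$$
\|\beta^{(t)}\|_1\le\|\beta^{(0)}\|_1+3^p2^nn\mu/\lambda.
$$

Two familiar algorithms also descend logarithmic losses. The EM algorithm for Student $t$ regression (Lange et al., 1989), with the scale and degrees of freedom held fixed, repeatedly minimizes $\sum_ir_i(\beta)^2/\{c^2+r_i(\beta^{(t)})^2\}$ for some $c>0$. The reweighted L1 decoder of Candès et al. (2008) repeatedly minimizes $\sum_i|r_i(\beta)|/\{c+|r_i(\beta^{(t)})|\}$.

**Corollary 2** *Theorem 1 holds for both algorithms with the factor $(2n)^{n^p}$. Hence Corollary 1 also holds for both.*

## Supplementary material

### S1 Two tools

The first tool is the conformal decomposition of linear programming (Rockafellar, 1969). Call a representation $f=\sum_i\phi_ix_i$ *basic* if the $x_i$ with $\phi_i\ne0$ are linearly independent. It is determined by its support $J$, and we denote it by $\phi^J$.

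**Lemma 1** *Let $f=\sum_{i\in I}a_ix_i$. There are at most $|I|+1$ distinct basic representations of $f$, and positive weights $\pi_J$ summing to one, such that $\phi_i^Ja_i\ge0$ and $\sum_J\pi_J|\phi_i^J|\le|a_i|$ for all $i$. In particular, given $s_i\ge0$, one of them satisfies $\sum_i|\phi_i^J|s_i\le\sum_i|a_i|s_i$.*

*Proof.* Discard the indices with $a_i=0$. The vector $(|a_i|)$ lies in the polyhedron $\{z\ge0:\sum_iz_i\operatorname{sign}(a_i)x_i=f\}$. It is therefore a convex combination of vertices plus a nonnegative vector. Vertices give basic representations, and Carathéodory's theorem bounds the number needed. ∎

The second tool is a *crossing principle*. If a real sequence satisfies $[a_t,a_{t+1}]\subset E$ whenever $a_{t+1}>a_t$, then $a_t\le a_0+|E|$, where $|E|$ is Lebesgue measure. This holds because every level between $a_0$ and $a_t$ is crossed upward. Counting critical scales to remove dependence on the data is in the spirit of Vavasis and Ye (1996).

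### S2 Breakdown results

**Proof of Theorem 1.** Fix $i$ and write $\bar r_i=\max(c,|r_i|)$. Consider a step with $\bar r_i^+>\bar r_i$. Then $|\psi_i|\ge c^2/\bar r_i$, so (2.3) gives

$$
\sum_j\psi_jr_j^+\le n|\psi_i|\bar r_i.\tag{S.1}
$$

Apply Lemma 1 to $-x_i=\sum_{j\ne i}(\psi_j/\psi_i)x_j$ with $s_j=|r_j^+|$. For the resulting $\phi^J$, put

$$
v_J=y_i+\sum_j\phi_j^Jy_j=r_i^++\sum_j\phi_j^Jr_j^+.
$$

Every nonzero term on the right has the sign of $\psi_i$. Hence

$$
\bar r_i^+\le|v_J|\le\sum_j\psi_jr_j^+/|\psi_i|\le n\bar r_i,
$$

and $[\log\bar r_i,\log\bar r_i^+]\subset[\log|v_J|-\log n,\log|v_J|]$. The number $v_J$ depends on the step only through $J$, which has at most $\sum_{j\le p}\binom{n-1}{j}\le n^p$ possible values. The crossing principle finishes the proof. ∎

**Proof of Corollary 1.** Theorem 1 uniformly bounds the residuals of all unreplaced points. Any $p$ of these residuals determine $\beta^{(t)}$ through one of finitely many invertible submatrices of $X$. ∎

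**Proof of Corollary 2.** For EM, take $\psi_j=r_j^+/(c^2+r_j^2)$. For reweighted L1, take $\psi_j=\sigma_j/(c+|r_j|)$, where $\sigma_j\in\partial|r_j^+|$ satisfies the optimality condition. In both cases $\sum_j\psi_jx_j=0$ and $\psi_jr_j^+\ge0$. The sum $\sum_j\psi_jr_j^+$ is the minimized objective, so it is at most $n$. Finally, $|\psi_i|\ge1/(2\bar r_i)$ when $\bar r_i^+>\bar r_i$. Thus (S.1) holds with $2n$ in place of $n$, and the same proof applies. ∎

**Proof of Theorem 4.** The optimality condition is now $2\sum_i\psi_ix_i=\lambda\sigma$ with $\sigma\in\partial\|\beta^+\|_1$. Therefore

$$
2\sum_i\psi_ir_i^+=2\sum_i\psi_ir_i-\lambda\sigma^T(\beta^+-\beta)\le n\mu-\lambda\|\beta^+\|_1+\lambda\|\beta\|_1.
$$

Restrict the optimality condition to the nonzero coordinates of $\beta^+$, and apply Lemma 1 with $a_i=2\psi_i$ and $s_i=|r_i^+|$. Then $v=\sum_i\phi_i^Jy_i=\lambda\|\beta^+\|_1+\sum_i\phi_i^Jr_i^+$ satisfies

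$$
\lambda\|\beta^+\|_1\le v\le\lambda\|\beta\|_1+n\mu.
$$

The number $v$ is determined by $\operatorname{sign}(\beta^+)$ and $J$, so it has at most $3^p2^n$ values. Apply the crossing principle to $\lambda\|\beta^{(t)}\|_1$. ∎

### S3 Consequences of the conditions

Under (A)–(C), each of the following holds with probability tending to 1. The remaining proofs take place on these events.

**(P1)** The norms $\|\cdot\|_G$ and $\|\cdot\|_2$ are equivalent, with fixed constants. This is the law of large numbers.

**(P2)** For each fixed $\delta>0$ there is a fixed $\eta\in(0,1)$ such that, whenever $\|e\|_G=1$, at most $\delta g$ good points have $|x_i^Te|\le\eta$. Indeed, compactness gives $\sup_{\|e\|_2=1}pr(|x^Te|\le\eta)\to0$ as $\eta\to0$, and slabs form a Glivenko–Cantelli class.

**(P3)** Let $T_l(\beta)$ be the sum of the $l$ smallest squared good residuals. All $\beta$ with $T_{h-m}(\beta)\le\sum_G\epsilon_i^2$ lie in a fixed ball. To see this, note that on the $h-m$ points concerned, $\sum\{x_i^T(\beta-\beta_0)\}^2\le4\sum_G\epsilon_i^2$. By (P2) and (C), at least half of these terms are at least $\eta^2\|\beta-\beta_0\|_G^2$. The ball contains every LTS solution for every choice of outliers. It also contains all minimizers of $T_l$ for $h-m\le l\le g$, including $\hat\beta_G$.

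**(P4)** On any fixed ball, all good residuals are at most $c/2$ in absolute value. This follows from (B).

Define $D(\beta)=\sum_G\rho(r_i(\beta))$ and $W(\beta,\beta^+)=\sum_G\psi_i(r_i^+-r_i)$. For a step of the iteration, (2.2) gives $W=\sum_{i\notin G}\psi_i(r_i-r_i^+)\le mc^2$. By (2.4),

$$
D(\beta_s)\le D(\beta)+m\mu,\qquad0\le s\le1.\tag{S.2}
$$

### S4 Proof of Theorem 3(a)

We first prove a geometric fact by the standard device of choosing a subset of maximal volume. Norms in this section are Euclidean.

**Lemma 2** *Let $a_i\in\mathbb R^p$, $i\in J$, be linearly independent, and let $f=\sum_Ja_i$. Suppose $\sum_J|b_i|\le\eta$ and $\|f-\beta\|^2\le\eta$. Then, for some $I\subset J$, the distance $l_I$ from the origin to $\{z:a_i^T(z-\beta)=b_i,\ i\in I\}$ satisfies $|l_I^2-\|\beta\|^2|\le(p+2)^2\eta$.*

*Proof.* Choose $I$ to maximize $\eta^{-|I|/2}\operatorname{vol}(a_i:i\in I)$, where the empty set has volume 1. Let $N$ project onto the span of these vectors, and let $a_i^*$ be their dual basis in that span. Comparing $I$ with the sets obtained by adding, deleting or exchanging one index gives

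$$
\|a_j-Na_j\|\le\eta^{1/2},\qquad\|a_i^*\|\le\eta^{-1/2},\qquad|a_j^Ta_i^*|\le1\qquad(i\in I,\ j\in J).
$$

Put $\Delta=\sum_Ib_ia_i^*$. Then $\|\Delta\|^2\le\eta$ and $|f^T\Delta|\le p\eta$, so $|\beta^T\Delta|\le(p+1)\eta$. Also $\|\beta-N\beta\|\le(p+1)\eta^{1/2}$. The point of the affine subspace nearest the origin is $N\beta+\Delta$. Hence $l_I^2-\|\beta\|^2=-\|\beta-N\beta\|^2+2\beta^T\Delta+\|\Delta\|^2$, and the bound follows. ∎

Change coordinates so that $\hat\beta_G=0$ and $\sum_Gx_ix_i^T$ is the identity. Then $\|\beta\|^2=n\|\beta\|_G^2$. Consider a step with $\|\beta^+\|>\|\beta\|$ inside a ball on which (P4) holds. Here $\psi_i=r_i^+$ on $G$, and (2.2) becomes $\beta^+=\sum_{i\notin G}\psi_ix_i$.

Apply Lemma 1 to this representation. For each resulting $J$, put $\eta=p\mu/\pi_J$. Since $|\phi_i^Jr_i|\le c^2/\pi_J$ and $\phi_i^Jr_i^+\ge0$, we have $\sum_J|\phi_i^Jr_i|\le\eta/2$ and

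$$
\|\beta^+\|^2-\|\beta\|^2+\|\beta^+-\beta\|^2=2\sum_J\phi_i^J(r_i-r_i^+)\le\eta.
$$

Lemma 2 applies with $a_i=\phi_i^Jx_i$ and $b_i=\phi_i^Jr_i$. Its affine subspace is $\{z:r_i(z)=0,\ i\in I\}$, so $l_I$ depends only on $I$ and the data. With $\Lambda=p(p+3)^2\mu$, every $T\in[\|\beta\|^2,\|\beta^+\|^2]$ satisfies $|l_I^2-T|\le\Lambda/\pi_J$.

Let $\omega(s)=\min(1,\Lambda/|s|)$ for $|s|\le(2m+2)\Lambda$, and $\omega(s)=0$ otherwise. The sets $J$ with $\pi_J\ge1/(2m+2)$ carry at least half the weight, and each has $\pi_J\le\omega(l_I^2-T)$. Thus $T$ belongs to

$$
E=\Big\{T:\sum_{(I,J)}\omega(l_I^2-T)\ge1/2\Big\}.
$$

The sum is over all pairs $I\subset J$ of sets of outliers with linearly independent covariates. There are at most $(2m+1)^p$ such pairs. Markov's inequality gives

$$
|E|\le4\Lambda(2m+1)^p\{1+\log(2m+2)\}\le C_p\mu m^p\log m.
$$

It remains to keep the iterates in the ball. By assumption, we can choose a fixed $R$ with $nB_0^2+|E|+m\mu<nR^2$. On $\|\beta\|_G\le R$, (P4) gives $D(\beta)=D(0)+\|\beta\|^2$. Suppose all iterates so far satisfy $\|\beta\|^2\le nB_0^2+|E|$. Then (S.2) prevents the next segment from leaving this ball, and the crossing principle gives the same bound for the next iterate. Induction completes the proof. ∎

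### S5 Upper bounds in Theorem 2

From now on we divide the responses by $c$. Thus $c=1$ and $\mu=2$, and $B_0\to0$ in the new units. Write $\theta=\beta-\hat\beta_G$, and fix a small $\delta>0$.

For (a), a good point with $|r_i|>1$ has $|x_i^T\theta|\ge1/2$ and $r_i^2\le4(x_i^T\theta)^2$. Hence

$$
D(\beta)-D(\hat\beta_G)\ge n\|\theta\|_G^2-4\sum_G(x_i^T\theta)^2\,1\{|x_i^T\theta|\ge1/2\}.
$$

By (P1) and $E\|x\|_2^2<\infty$, there is a fixed $a>0$ such that, with probability tending to 1, the right side is at least $(1-\delta)n\|\theta\|_G^2$ for $\|\theta\|_G\le a$. By (S.2), the left side is at most $nB_0^2+2km=o(n)$ along the polygonal path up to $\beta^{(k)}$. The path never reaches radius $a$, so $(1-\delta)B_k^2\le B_0^2+2km/n$.

For (b), put $L(\beta)=g^{-1}\sum_G\log\bar r_i$ and take $\eta$ from (P2). If $\|\theta\|_G<2/\eta$, then $L\le1+3/\eta$. Otherwise, at least $(1-\delta)g$ good points have $|r_i|\ge\eta\|\theta\|_G/2\ge1$, and

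$$
L(\beta)\ge(1-\delta)\log(\eta\|\theta\|_G/2).\tag{S.3}
$$

Whenever $|r_i^+|\ge1$, we have $\bar r_i^+/\bar r_i\le\psi_ir_i^+$. So if $\|\beta^+-\hat\beta_G\|_G\ge2/\eta$, then (2.3) gives $\sum_G\bar r_i^+/\bar r_i\le n+\delta g$. Jensen's inequality and induction yield

$$
L(\beta^{(k)})\le1+3/\eta+k\log(n/g+\delta).
$$

Combine this with (S.3), let $n\to\infty$, and then let $\delta\to0$. ∎

### S6 Steering the iteration

Every step satisfies $W\le m$. The next lemma is a near converse. Most of its outliers lie along almost coincident hyperplanes in parameter space, which the iterates approach geometrically without reaching. At each step, $p$ further outliers turn this attraction into sideways motion.

**Lemma 3** *Let $p\ge2$ and $0<\delta\le1/10$. There is $C=C(p,\delta)$ with the following property. Let $k\ge1$, $m\ge Ck$, $b\in\mathbb R^p$ and $e\ne0$. Let $0=u_0<\dots<u_k$ have increments $d_t=u_{t+1}-u_t$ with $1/2\le d_{t+1}/d_t\le2$, and suppose*

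$$
W_t:=W(b+u_te,\,b+u_{t+1}e)\le(1-4\delta)m,\qquad t<k.\tag{S.4}
$$

*Then, for every $\zeta>0$, there are $m$ outliers such that:*

*(i) the iteration started at $b$ has $\|\beta^{(t)}-b-u_ke\|_2\le\zeta$ for all $t\ge k$;*

*(ii) at any $\beta$, at most $Q=p^2(k+1)$ outliers have $|r_i|<1$, and $Q$ outliers have zero residual if and only if $\beta=b$.*

*Proof.* **Construction.** Extend $e$ to a basis $e,e_2,\dots,e_p$. For a small $\tau>0$, use the coordinates

$$
\beta=b+ue+\tau\sum_{j\ge2}(v_j-1)e_j.
$$

Let $z_t$ have coordinates $u=u_t$ and $v_j=\delta^t$, so that $z_0=b$. Put $d_k=d_{k-1}$ and $U_t=(u-u_t)/d_t$.

For any affine function $\ell$ and any *stiffness* $\kappa>0$, some observation has residual $\kappa^{1/2}\ell(\beta)$. For $t=0,\dots,k$, the outliers of *stage* $t$ use

$$
\ell_{t1}=U_t,\qquad\ell_{tj}=\delta^{-t}v_j-1+(1-2\delta)U_t\quad(j\ge2),
$$

with stiffnesses $\kappa_{tj}$ chosen below. Each outlier of stage 0 is split into $q=p(k+1)$ copies of stiffness $\kappa_{0j}/q$. This uses $M=pq+pk\le3p^2k$ outliers.

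Let $K=\lfloor(m-M)/(p-1)\rfloor$. The *drivers* use the functions $v_j+i\delta^{k+1}/K$ for $1\le i\le K$ and $j\ge2$, with stiffness $(2K/\delta^{k+1})^2$. Any remaining outliers are set to $(x,y)=(0,1)$.

**Interaction between stages.** The functions of stage $s$ vanish at $z_s$. At $z_{s+1}$ they equal $1,-\delta,\dots,-\delta$. For $t>s$,

$$
U_s(z_t)\ge\max\{1,d_t/(2d_s)\},\qquad|\ell_{sj}(z_t)|\ge\delta U_s(z_t),
$$

where for $t\ge s+2$ we use $U_s(z_t)\ge3/2$. For $t<s$,

$$
\max(1/2,d_t/d_s)\le|U_s(z_t)|\le2^{s-t+1}-2,\qquad\ell_{sj}(z_t)\ge\delta^{t-s}/2\quad(j\ge2).
$$

Let $\nabla_t$ be the gradient in the coordinates $(U_t,\delta^{-t}v_2,\dots,\delta^{-t}v_p)$. These bounds imply, for all $j$ and all $s\ne t$,

$$
|\ell_{sj}(z_t)|\ge\delta,\qquad\|\nabla_t\ell_{sj}\|_\infty\le(2/\delta)|\ell_{sj}(z_t)|.\tag{S.5}
$$

**Choice of stiffnesses.** Fix $t<k$, and write $\ell$ and $\ell^+$ for values at $z_t$ and $z_{t+1}$. Condition (2.2) for this step is $\sum_i\psi_i\nabla_tr_i=0$. An outlier contributes

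$$
\frac{\kappa\ell^+\nabla_t\ell}{\max(1,\kappa|\ell\ell^+|)}.
$$

This is zero if $\ell^+=0$. If $\kappa|\ell\ell^+|\ge1$, it equals $\operatorname{sign}(\ell^+)\nabla_t\ell/|\ell|$, which does not depend on $\kappa$.

Suppose for now that every $\kappa_{sj}\ge q(12/\delta)^2$. By (S.5), each stage other than $t$ falls under one of these two cases. Together they contribute at most $2M/\delta$ in absolute value to each coordinate. The drivers fall under the second case, and contribute

$$
A_t=\sum_{i=1}^K\frac{\delta^t}{\delta^t+i\delta^{k+1}/K}\ge(1-\delta)K
$$

to each coordinate $j\ge2$. As $\tau\to0$, the contribution of the good points tends to $(W_t,0,\dots,0)$. For small $\tau$, condition (2.2) therefore reads

$$
\delta\kappa_{tj}=A_t+E_{tj}\quad(j\ge2),\qquad\kappa_{t1}=(1-2\delta)\sum_{j\ge2}\delta\kappa_{tj}-W_t-E_{t1}.
$$

Here $|E_{tj}|\le2M/\delta+1$, and the $E_{tj}$ do not depend on the stiffnesses. We take these equations as the definition of $\kappa_{tj}$.

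Since $(p-1)K\ge m-M-p$, (S.4) gives $\kappa_{tj}\ge\delta m/p-C'k$ for all $j$, where $C'=C'(p,\delta)$. For $C$ large, this exceeds $q(12/\delta)^2$, as supposed. Hence $z_{t+1}$ is a minimizer for the step from $z_t$. It is the only one, because stage $t$ contributes $p$ pure quadratics with independent gradients. Thus $\beta^{(k)}=z_k$.

**Proof of (i).** Take $\tau$ so small that $\|z_k-b-u_ke\|_2<\zeta/2$. Increasing the stiffnesses of stage $k$ changes neither the earlier steps nor $F(z_k)$. It sends $F$ to infinity uniformly on the sphere of radius $\zeta/2$ about $z_k$. Choose them so that $F>F(z_k)$ on this sphere. By descent along segments, no later step crosses it.

**Proof of (ii).** Call a residual small if $|r_i|<1$. At any point, at most one driver for each $j$ is small. If some outlier of stage 0 is not small, the number of small outliers is at most $(p-1)q+pk+p-1=Q-1$.

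If all $Q$ outliers of stage 0 are small, then $|U_0|<\delta/12$ and $|v_j-1|<\delta/6$. No driver is then small. By (S.5), every function of another stage has absolute value at least $\delta/2$, so its residual is not small either. Finally, the functions of stage 0 vanish together only at $b$. ∎

### S7 Lower bounds in Theorems 2 and 3

**The initial fit.** Take $b$ in Lemma 3 to minimize $T_{h-Q}$. We claim that $b$ is the unique LTS solution on the contaminated sample. Its LTS objective is at most $T_{h-Q}(b)$.

Suppose $\tilde\beta\ne b$ is an LTS solution. By (P3), (P4) and $h\le g$, its $h$ smallest absolute residuals are at most $1/2$. By (ii), they include either more than $h-Q$ good residuals, or exactly $Q$ outlier residuals that are not all zero. Almost surely, no $p+1$ good points are fitted exactly. In both cases the objective is strictly larger than $T_{h-Q}(\tilde\beta)\ge T_{h-Q}(b)$, a contradiction.

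Choose $e$ with $\|e\|_G=1$, orthogonal to $b-\hat\beta_G$ in the corresponding inner product. Any sequence satisfying Lemma 3 then gives $\min(B_k,B_\infty)\ge u_k$.

**Bounds on $W_t$.** We have $|r_i(b)|\le1/2$ on $G$ and $\sum_Gr_i(b)x_i^Te=0$. If $\psi_i\ne r_i^+$, then $u_{t+1}|x_i^Te|>1/2$, so $r_i^+$ has the sign of $r_i^+-r_i$. Consequently

$$
W_t\le\sum_Gr_i^+(r_i^+-r_i)=nd_tu_{t+1}.\tag{S.6}
$$

Now suppose $d_t\le u_t$, and put $\xi_i=u_t|x_i^Te|$. The $i$th term of $W_t$ is at most $\xi_i|\psi_i|d_t/u_t$. We have $|\psi_i|\le1/2+2\xi_i$, and $|\psi_i|\le1/(\xi_i-1/2)$ when $\xi_i>1/2$. Thus $\xi_i|\psi_i|$ is always at most 3, and is at most $1+\delta$ when $\xi_i\ge1/\delta$. With (P2), this gives

$$
W_t\le3gd_t/u_t,\qquad\text{and}\qquad W_t\le(1+4\delta)gd_t/u_t\ \text{ if }u_t\ge1/(\delta\eta).\tag{S.7}
$$

**Theorem 2(a).** Put $w=(1-4\delta)m/n$ and define the sequence by $d_tu_{t+1}=w$. Then $d_{t+1}/d_t=u_{t+1}/u_{t+2}\in[1/2,1]$, and (S.6) gives (S.4). Since $u_{t+1}^2-u_t^2=2w-d_t^2\ge w$, we have $u_t^2\ge tw$ and $d_t^2\le w/(t+1)$. Therefore $u_k^2\ge w(2k-1-\log k)$. As $\mu=2$ and $\delta$ is arbitrary, the lower bound follows.

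**A geometric sequence.** Given $0<a\le1$ and $R\ge1$, let $t_0=\lceil\max(1/a,R^2/w)\rceil$. Set $d_t=R/t_0$ for $t\le t_0$, and $d_{t+1}=(1+a)d_t$ for $t\ge t_0$. For $t<t_0$, (S.6) gives (S.4). For $t\ge t_0$, induction gives $u_t\ge R$ and $d_t\le au_t$. Summing the increments,

$$
u_k\ge\frac{R}{at_0}(1+a)^{k-t_0},\qquad k\ge t_0.\tag{S.8}
$$

**Theorem 2(b).** Take $R=1/(\delta\eta)$ and $a=(1-4\delta)m/\{(1+4\delta)g\}$. Then (S.7) gives (S.4) for $t\ge t_0$, and $t_0$ is bounded. By (S.8),

$$
\liminf u_k^{1/k}\ge1+\frac{1-4\delta}{1+4\delta}\cdot\frac{\varepsilon}{1-\varepsilon}.
$$

The right side tends to $1/(1-\varepsilon)$ as $\delta\to0$.

**Theorem 3(b).** Take $\delta=1/10$, $k=\lfloor m/C\rfloor$, $R=1$ and $a=w/3$. The first bound in (S.7) gives (S.4) for $t\ge t_0$, and $1\le at_0\le2$. If $k\ge t_0$, then (S.8) gives $u_k^2\ge\exp(ak-4)/4$. If $k<t_0$, then $ak<1$, and the sequence used for Theorem 2(a) gives $u_k^2\ge3ak\ge\exp(ak)-1$. Since $ak\ge m^2/(10Cn)$, the result follows on returning to the original units. ∎
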